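# Optimal capacity of multi-state perceptrons with deterministic input patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity for error-free storage of random outputs is determined rigorously for multi-state perceptrons with fixed input patterns. The decision regions are assumed to be pointed convex cones which, together with the output distribution, are invariant under an irreducible finite group. The norms of the couplings are free. This covers the Potts, clock and Blume-Emery-Griffiths perceptrons with equiprobable outputs. If the overlap matrix of the $p$ whitened inputs is entrywise within $o(1/\log p)$ of a multiple of the identity, the capacity equals the number of local fields divided by the mean squared distance from a Gaussian field to a decision region. For three states this gives $12/5$. The order $1/\log p$ is optimal. General position of the inputs, which suffices for two states, is shown not to suffice for three.

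## I. Introduction

A two-state perceptron with $N$ inputs stores $2N$ patterns with random outputs. Gardner [1] derived this with replicas for random inputs. Cover [2] had obtained it by counting, and his argument shows more: the capacity is the same for every set of inputs in general position. It is therefore a property of the neuron itself.

For three states, the replica method with random inputs gives $2.40$ for the Potts and clock perceptrons [3, 4]. Bollé, Pérez Castillo and Shim [5] obtained $2.24$ for the Blume-Emery-Griffiths (BEG) perceptron with uniform patterns and two coupling vectors of equal norm. They wanted to know whether the performance of the BEG neuron is intrinsic. Following [4], they also observed that their formula is built from minimal distances in the space of local fields, and suggested that it has a geometrical meaning.

This raises the question whether a multi-state neuron has a capacity in Cover's sense: a number fixed by the geometry of its decision regions and valid without any statistical model of the inputs.

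Sharp thresholds for convex feasibility are known for uniformly random subspaces [6] and for matrices with independent entries [7]. Multi-class learning problems have been solved for Gaussian data [8]. Replica calculations and experiments suggest a wider universality [9]. For nearly deterministic matrices this has been proved for iterative algorithms and strongly convex regression [10, 11]. These proofs assume overlaps of order $p^{-1/2+o(1)}$, use random signs or remove the constant vector, and describe averages over the coordinates. Error-free storage requires control of every coordinate. The closest exact threshold result that we know concerns a different problem, basis pursuit, for deterministic matrices such as equiangular tight frames [12].

In this work we answer the question for neurons with an irreducible symmetry and for nearly orthogonal inputs of nearly equal length. The outputs are the only source of randomness. The overlaps may be as large as $c/\log p$, a scale familiar from sparse recovery [13], and this order cannot be improved.

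Section II defines the model. Section III states the capacity theorems and compares the three-state perceptrons. Section IV constructs the couplings. Section V shows why a condition on the overlaps is needed, and Section VI concludes. Two appendices contain the remaining proofs.

## II. The multi-state perceptron

Consider a neuron with $d$ local fields and a finite set $\mathcal S$ of states. Each state $\xi$ has a probability $\pi_\xi>0$ and a decision region $\Omega_\xi\subsetneq\mathbb R^d$, which is a closed convex cone with nonempty interior. The regions need not tile $\mathbb R^d$.

We call the neuron *balanced* if a finite group $G\ne\{I\}$ of orthogonal matrices acts irreducibly on $\mathbb R^d$, and acts on $\mathcal S$ so that

$$\Omega_{O\xi}=O\,\Omega_\xi,\qquad \pi_{O\xi}=\pi_\xi\qquad(O\in G).$$

Every $G$-invariant vector is then zero, and every $G$-invariant symmetric matrix is a multiple of $I$.

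The input patterns are fixed linear maps $X_1,\dots,X_p$, which send the couplings $W$ to the local fields $X_\mu W\in\mathbb R^d$. The outputs $\xi_1,\dots,\xi_p$ are independent with law $\pi$. The patterns *can be stored* if some $W$ satisfies

$$X_\mu W\in\operatorname{int}\Omega_{\xi_\mu},\qquad \mu=1,\dots,p. \tag{1}$$

This depends on the inputs only through the subspace $V=\{(X_\mu W)_\mu\}\subset(\mathbb R^d)^p$. The load is $\alpha=dp/\dim V$. It equals $p/N$ when each field has $N$ couplings and the inputs have full rank.

The following neurons are balanced when their outputs are equiprobable.

* **Potts.** The fields lie in $\{y\in\mathbb R^Q:\sum_k y_k=0\}$, and $\Omega_\xi=\{y_\xi=\max_ky_k\}$. Here $X_\mu W=Wx^\mu$ with $x^\mu\in\mathbb R^N$.
* **Clock.** The plane is cut into $Q\ge3$ equal sectors, and again $X_\mu W=Wx^\mu$.
* **BEG.** The fields are $h=N^{-1/2}\sum_jJ_jx_j^\mu$ and $\theta=N^{-1/2}\sum_jK_j(x_j^\mu)^2$. The output is the state $\xi\in\{-1,0,1\}$ that maximizes $\xi h+\xi^2\theta$. In the coordinates $(h,\theta/\sqrt3)$ the regions are three sectors of angle $2\pi/3$. This rescaling leaves $V$ unchanged, because the norm of $\mathbf K$ is free.

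Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of $\xi$, and define

$$\alpha_*=\frac{d}{\mathbb E\operatorname{dist}^2(Z,\Omega_\xi)}\in(1,\infty). \tag{2}$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

## III. Optimal capacity

The basic result is a storage criterion in terms of the overlap matrix $\Gamma$, whose $d\times d$ blocks are $\Gamma_{\mu\nu}=X_\mu X_\nu^T$.

**Theorem 1.** *Fix a balanced neuron and $\Lambda<\alpha_*$. There are $c,\kappa>0$ with the following property for all $p$ and $\varepsilon>0$. Suppose that*

$$\|\Gamma\|\le\Lambda,\qquad |\Gamma_{\mu\nu}-\delta_{\mu\nu}I|\le\varepsilon\quad\text{for all }\mu,\nu .$$

*Then, with probability at least $1-2pe^{-c/\varepsilon}$, there are couplings $W$ such that for every $\mu$ the ball of radius $\kappa$ around $X_\mu W$ lies in $\Omega_{\xi_\mu}$, and $|X_\mu W|\le1/\kappa$.*

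The only spectral assumption is the bound on the largest eigenvalue. In particular, the inputs need not form a tight frame.

The orthogonal projection $P$ onto $V$ is the overlap matrix of the whitened inputs. In the case of full rank, $P_{\mu\nu}=X_\mu(\sum_\lambda X_\lambda^TX_\lambda)^{-1}X_\nu^T$. In terms of $P$ the threshold is sharp.

**Theorem 2.** *Fix a balanced neuron whose regions contain no line, and fix $\eta>0$. There is $c>0$ such that, whenever*

$$|P_{\mu\nu}-\alpha^{-1}\delta_{\mu\nu}I|\le\varepsilon\quad\text{for all }\mu,\nu, \tag{3}$$

*the following holds with probability at least $1-2pe^{-c/\varepsilon}$.*

*(i) If $\alpha\le\alpha_*-\eta$, the patterns can be stored.*

*(ii) If $\alpha\ge\alpha_*+\eta$, the only $y\in V$ with $y_\mu\in\Omega_{\xi_\mu}$ for all $\mu$ is $y=0$. In particular, the patterns cannot be stored.*

*Hence the capacity is $\alpha_*$ for every sequence of inputs satisfying (3) with $\varepsilon=o(1/\log p)$.*

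*Proof, given Theorem 1.* Every positive semidefinite matrix is the overlap matrix of some inputs, and its range is their space of fields. For (i), apply Theorem 1 to $\Gamma=\alpha P$.

For (ii), the polar cones $\Omega_\xi^\circ$ have nonempty interior and define a balanced neuron. By Moreau's decomposition,

$$\operatorname{dist}^2(Z,\Omega_\xi)+\operatorname{dist}^2(Z,\Omega^\circ_\xi)=|Z|^2 ,$$

so its constant (2) is $\alpha_*/(\alpha_*-1)$. Apply Theorem 1 to this neuron and to $\Gamma=\frac{\alpha}{\alpha-1}(I-P)$. We obtain $u\in V^\perp$ with $u_\mu\in\operatorname{int}\Omega^\circ_{\xi_\mu}$ for all $\mu$. For $y$ as in (ii), $u_\mu\cdot y_\mu<0$ unless $y_\mu=0$. Since $u\cdot y=0$, it follows that $y=0$. ∎

We now evaluate (2). A planar sector of angle $\varphi\le\pi$ has $\mathbb E\operatorname{dist}^2=3/2-\varphi/\pi$, since each edge contributes $1/4$ and the apex contributes $(\pi-\varphi)/\pi$. For the Potts neuron one minimizes over the value $t$ of the winning field. With independent standard Gaussians $Z_k$, this gives

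$$\alpha_*^{\rm clock}=\frac{4Q}{3Q-4},\qquad 
\alpha_*^{\rm Potts}=\frac{Q-1}{\mathbb E\min_t\big[(Z_1-t)^2+\sum_{k=2}^Q(Z_k-t)_+^2\big]} .$$

For $Q=3$ the two neurons coincide, and $\alpha_*=12/5$. For example, as $N\to\infty$ the three-state Potts perceptron stores random outputs on any two mutually unbiased orthonormal bases of $\mathbb R^N$, and fails on any three.

**Corollary.** *Consider the BEG perceptron with equiprobable outputs and free coupling norms, and let $p/N\to\alpha$. Suppose that the matrices $(x_j^\mu)$ and $((x_j^\mu)^2)$ have rank $N$, and that the projections onto their column spaces are entrywise within $o(1/\log p)$ of $(N/p)I$. Then the storage probability tends to $1$ if $\alpha<12/5$ and to $0$ if $\alpha>12/5$. The same conclusion holds for i.i.d. ternary inputs of any activity $0<a<1$.*

*Proof.* Here $P$ is the direct sum of the two projections, so Theorem 2 applies. For random inputs with $\alpha>2$ the hypothesis is verified in Appendix B. Smaller loads follow by deleting patterns. ∎

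With free norms, the BEG perceptron thus has exactly the capacity of the three-state Potts and clock perceptrons, although its states have a different topology. The value $2.24$ in [5] refers to the additional constraint $|\mathbf J|=|\mathbf K|$.

## IV. Construction of the couplings

We now prove Theorem 1. We may assume $\Lambda>1$. Write $\Pi$ for the nearest-point projection onto a convex set, and put

$$\rho=1/\Lambda,\qquad s=1-1/\alpha_*=d^{-1}\,\mathbb E|\Pi_{\Omega_\xi}Z|^2 .$$

The hypothesis $\Lambda<\alpha_*$ says that $1-\rho<s$.

Call a symmetric matrix $A$ with $d\times d$ blocks *$\varepsilon$-admissible* if $0\le A\le I$ and all blocks of $M=A-\rho I$ satisfy $|M_{\mu\nu}|\le\varepsilon$. Then $\|M\|\le1$ and $\sum_\nu|M_{\mu\nu}|^2\le d$. Block indices are called sites, and admissibility is preserved on restricting to a set of sites. The matrix $\Gamma/\Lambda$ is $\varepsilon$-admissible and has range $V$.

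We use Pisier's inequality [14]. For a Lipschitz, possibly vector-valued, function $\phi$ of a standard Gaussian vector and for $q\ge2$,

$$\|\phi-\mathbb E\phi\|_q\le C\sqrt q\,\|\nabla\phi\|_q . \tag{4}$$

For $q=2$ the prefactor can be taken to be $1$, which is the Poincaré inequality.

### A. Removing rare errors

Define a seminorm and a 1-Lipschitz shrinkage map by

$$\mathcal N(x)=\min_{y\in\operatorname{range}A}\ \max_\mu|x_\mu-y_\mu|,\qquad T_t(v)=(1-t/|v|)_+\,v .$$

The map $T_t$ is applied site by site. The proof below uses iterated truncation, an idea of Lyubarskii and Vershynin [15]. Their uncertainty principle is not available here, and (4) takes its place.

**Lemma 1.** *There are $\tau_0,C_0>0$, depending only on $\rho$ and $d$, with the following property. Let $\tau\le\tau_0$, and let $A$ be $\varepsilon$-admissible on $p$ sites with $\varepsilon\le\tau^{16}$. Let $x$ be a 1-Lipschitz function of a standard Gaussian vector, with $\|x_\mu\|_4\le\tau^4$ for all $\mu$. Then*

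$$\|\mathcal N(x)\|_q\le C_0\,\tau\,p^{1/q}\qquad\text{for } q=\tau^2/\varepsilon .$$

*Proof.* Let $\lambda^4=1-\rho/2$, and let $\ell$ be the least integer with $\lambda^{4\ell}\le\sqrt\varepsilon$. Starting from $x^0=x$, define for $0\le j<\ell$

$$t_j=\tau(\lambda^j+\lambda^{\ell-j}),\qquad b^j=T_{t_j}(x^j),\qquad x^{j+1}=(I-A)(b^j-\mathbb Eb^j).$$

All $x^j$ and $b^j$ are 1-Lipschitz, and

$$\mathcal N(x^j)\le t_j+\max_\mu|\mathbb Eb^j_\mu|+\mathcal N(x^{j+1}). \tag{5}$$

Put $a_j(r)=\max_\mu\|x^j_\mu\|_r$ and $a_j=a_j(4)$. Since $(|v|-t)_+\le|v|^2/t$, we have $|\mathbb Eb_\mu^j|\le a_j^2/t_j$.

The gradient of $b^j_\nu$ vanishes almost everywhere on $\{|x^j_\nu|\le t_j\}$. Therefore

$$|\nabla(Mb^j)_\mu|\le\Big(\sum_\nu|M_{\mu\nu}|^2\,\mathbf 1\{|x^j_\nu|>t_j\}\Big)^{1/2}\le\frac{2R_\mu}{t_j},$$

where $R_\mu^2=\sum_\nu|M_{\mu\nu}|^2(|x^j_\nu|-t_j/2)_+^2$. The function $R_\mu$ is $\varepsilon$-Lipschitz and has mean at most $Ca_j^2/t_j$. Apply (4) first to $R_\mu$ and then to $(Mb^j)_\mu$. As $I-A=(1-\rho)I-M$ and $t_j\le1$, we obtain for every $r\ge4$

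$$a_{j+1}(r)\le(1-\rho)\,a_j(r)+C\sqrt r\,\frac{a_j^2}{t_j^2}+C\,\frac{\varepsilon r}{t_j}. \tag{6}$$

First take $r=4$. Suppose $a_j\le\tau^4\lambda^{4j}$ with $j<\ell$. We have $t_j\ge\tau\lambda^j$, $\lambda^{5j}>\varepsilon^{5/8}$ and $\varepsilon^{3/8}\le\tau^6$. So (6) gives

$$a_{j+1}\le\tau^4\lambda^{4j}(1-\rho+C\tau)\le\tau^4\lambda^{4(j+1)}$$

if $\tau_0$ is small. Hence $a_j\le\tau^4\lambda^{4j}$ for all $j\le\ell$.

Next take $r=q$. We have $a_0(q)\le C\sqrt q$ and $t_j\ge\tau\lambda^{\ell-j}$. Iterating (6) and using $1-\rho<\lambda^4<\lambda$,

$$a_\ell(q)\le C\sqrt q\,(1-\rho)^\ell+C\sum_{j<\ell}(1-\rho)^{\ell-1-j}\Big(\sqrt q\,\lambda^{4j}+\frac{\varepsilon q}{\tau\lambda^{\ell-j}}\Big)\le C\sqrt q\,\lambda^{4\ell}+\frac{C\varepsilon q}{\tau}\le C\tau .$$

Summing (5) gives $\mathcal N(x)\le C\tau+\max_\mu|x_\mu^\ell|$. The last term has $L^q$ norm at most $p^{1/q}a_\ell(q)$. ∎

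### B. Target fields

We generate the outputs from Gaussian variables. Cut an open fundamental cone of $G$ by concentric spheres into open pieces $\mathcal D^\xi$ of Gaussian measure $\pi_\xi/|G|$. Set $\xi(g)=O\xi$ for $g\in O\mathcal D^\xi$. This map is equivariant and locally constant on an open set $\mathcal D$ of full measure. We may take $\xi_\mu=\xi(g_\mu)$, with independent standard Gaussian $g_\mu\in\mathbb R^d$.

For small $\delta>0$ and $\kappa\le1/3$, let

$$\chi(g)=\min\{1,\operatorname{dist}(g,\mathcal D^c)/\delta\},\qquad 
\mathcal K_\xi=\Big\{y:\ |y|\le\tfrac1{2\kappa},\ \operatorname{Ball}(y,4\kappa)\subset\Omega_\xi\Big\},$$

$$F(x,g)=\chi(g)\,\Pi_{\mathcal K_{\xi(g)}}(x).$$

The sets $\mathcal K_\xi$ are compact and convex. The function $F$ is Lipschitz and equivariant, and $\partial_xF$ is symmetric with $0\le\partial_xF\le I$ almost everywhere. For independent standard Gaussian $x$ and $g$, symmetry gives

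$$\mathbb EF=0,\qquad\mathbb EFF^T=mI,\qquad\mathbb E\,\partial_xF=s_1I .$$

Gaussian integration by parts gives $s_1=\mathbb E[F\cdot x]/d$. By dominated convergence, both $m$ and $s_1$ tend to $s$ as $\kappa,\delta\to0$. We fix $\kappa$ so that, for all small $\delta$,

$$1-\rho<s_1,\qquad 0<(1-\rho)\,m<s_1^2 . \tag{7}$$

This is the only place where the value of $\alpha_*$ enters.

The cutoff $\chi$ will have to be compensated by the vectors

$$x^\partial_\mu=(1-\chi(g_\mu))\,\Pi_{\mathcal K_{\xi_\mu}}(0).$$

They are independent, and centered by symmetry. Let $\gamma_\mu$ be independent real standard Gaussians. Choose $\tau\le\tau_0$ with $3dC_0\tau\le\kappa^2$, and then $r$ with $\|T_r\gamma_\mu\|_4\le\tau^4$. Finally, fix $\delta$ so that (7) holds and $\mathbb P(\chi<1)\le\mathbb P(|\gamma_\mu|>r+1)$.

The absolute value of each component of $2\kappa x^\partial_\mu$ is then stochastically dominated by $|T_r\gamma_\mu|$. Symmetrization and the contraction principle [16], applied along each coordinate vector $e_i$, give

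$$\|\mathcal N(x^\partial)\|_q\le\kappa^{-1}\sum_{i=1}^d\big\|\mathcal N\big(((T_r\gamma_\mu)\,e_i)_\mu\big)\big\|_q .$$

By Lemma 1, the right side is at most $\kappa p^{1/q}/3$ for $q=\tau^2/\varepsilon$ and small $\varepsilon$. Markov's inequality yields

$$\mathbb P\big(\mathcal N(x^\partial)>\kappa\big)\le pe^{-c/\varepsilon}. \tag{8}$$

### C. Approximate storage

Let $A$ be admissible on $n$ sites. An *$L$-trial pair* $(u,k)$ consists of two $L$-Lipschitz maps from $g=(g_1,\dots,g_n)$ to $(\mathbb R^d)^n$ such that

$$\mathbb Eu=0,\qquad k_\mu\in\chi(g_\mu)\,\mathcal K_{\xi(g_\mu)}\quad\text{for all }\mu .$$

Its *defect* at site $\mu$ is

$$D_\mu=\big\|\big(|(A^{1/2}u)_\mu-k_\mu|-\kappa\big)_+\big\|_2 .$$

**Lemma 2.** *There are numbers $L_t\ge1$, growing at most exponentially in $t$, and $\beta_t>0$, decaying faster than every exponential, with the following property. For each integer $t\ge1$ and $\eta>0$ there is $\varepsilon_0>0$ such that every $\varepsilon_0$-admissible matrix, of any size $n$, has an $L_t$-trial pair with*

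$$\frac1n\sum_\mu(D_\mu-\beta_t)_+\le\eta .$$

The proof is in Appendix A. This lemma says nothing about any particular site, whereas Lemma 1 needs a bound at every site. We close the gap by using Lemma 2 on submatrices.

**Lemma 3.** *For each $t$ there is $\varepsilon_1>0$ such that every $\varepsilon_1$-admissible matrix has an $L_t$-trial pair with $D_\mu\le3\beta_t$ for all $\mu$.*

*Proof.* Write $L=L_t$ and $\beta=\beta_t$. The trial pairs form a convex set, on which each $D_\mu$ is convex and nonnegative. If the conclusion failed, the separation theorem would give a probability vector $w$ with $\sum_\mu w_\mu D_\mu\ge3\beta$ for all pairs. Mixing $w$ with a little of the uniform vector keeps this sum above $2\beta$. It therefore suffices to find, for each strictly positive probability vector $w$, a pair with $\sum_\mu w_\mu D_\mu\le2\beta$.

Order the sites so that $w_1\ge w_2\ge\cdots$. Write $A=UU^T$ with $U$ lower triangular. Since $\|U\|\le1$, we have $\sum_\mu|U_{\mu\nu}|^2\le d$.

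For $R>0$ and $\psi$ uniform on $[0,1]$, give site $\mu$ the level $\lfloor\psi-R^{-1}\log w_\mu\rfloor$. Two sites $\nu<\mu$ receive different levels with probability at most $R^{-1}\log(w_\nu/w_\mu)$. Moreover $w_\mu\log(w_\nu/w_\mu)\le w_\nu$. Hence some value of $\psi$ satisfies

$$\sum_{\mu,\nu\text{ in different levels}}w_\mu|U_{\mu\nu}|^2\le d/R . \tag{9}$$

Let $S_j$ be the set of sites of level $j$. Let $A_j$ be the corresponding submatrix of $A$, and $U_j$ the corresponding rows of $U$. Apply Lemma 2 to $A_j$. This gives a pair $(u^j,k^j)$ that depends only on $(g_\mu)_{\mu\in S_j}$.

Since $U_jU_j^T=A_j$, there is a matrix $O_j$ of norm at most $1$ with $U_jO_j=A_j^{1/2}$. Put $b^j=O_ju^j$, and define $b_\mu=b^j_\mu$ and $k_\mu=k^j_\mu$ for $\mu\in S_j$. Different levels use different variables, so $b$ and $k$ are $L$-Lipschitz, and $\mathbb Eb=0$. Write $U=A^{1/2}O$ with $O$ orthogonal, and put $u=Ob$. Then $(u,k)$ is an $L$-trial pair.

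For $\mu\in S_j$,

$$(A^{1/2}u)_\mu-(A_j^{1/2}u^j)_\mu=\sum_{\nu\notin S_j}U_{\mu\nu}(b-b^j)_\nu .$$

The map $b-b^j$ is centered and $2L$-Lipschitz. By the Poincaré inequality, the right side has $L^2$ norm at most $2L(\sum_{\nu\notin S_j}|U_{\mu\nu}|^2)^{1/2}$. Within a level the weights differ by a factor of at most $e^R$. Lemma 2, (9) and Cauchy-Schwarz now give

$$\sum_\mu w_\mu D_\mu\le\beta+e^R\eta+2L\sqrt{d/R}.$$

Choose $R$ large and then $\eta$ small, both depending only on $t$. ∎

### D. Exact storage

Take the pair of Lemma 3 for $A=\Gamma/\Lambda$. Put $E=A^{1/2}u-k$ and $x=T_\kappa(E)/(2L_t)$. Then $x$ is 1-Lipschitz and $\|x_\mu\|_2\le2\beta_t$. By (4), $\|x_\mu\|_8\le C$, so Hölder's inequality gives $\|x_\mu\|_4\le C\beta_t^{1/3}$.

Let $\tau=\min\{\tau_0,\kappa/(6C_0L_t)\}$. This decays at most exponentially in $t$, so we can fix $t$ with $C\beta_t^{1/3}\le\tau^4$. For small $\varepsilon$, Lemma 1 and Markov's inequality give

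$$\mathbb P\big(\mathcal N(T_\kappa E)>\kappa\big)\le pe^{-\tau^2/\varepsilon}. \tag{10}$$

By convexity, $k'=k+x^\partial$ satisfies $k'_\mu\in\mathcal K_{\xi_\mu}$ for every $\mu$. Also $k'=A^{1/2}u-E+x^\partial$, where $A^{1/2}u\in V$. Outside the events in (8) and (10),

$$\mathcal N(k')\le\kappa+\mathcal N(T_\kappa E)+\mathcal N(x^\partial)\le3\kappa .$$

Thus some $y\in V$ satisfies $|y_\mu-k'_\mu|\le3\kappa$ at every site. The ball of radius $\kappa$ around $y_\mu$ lies in $\Omega_{\xi_\mu}$, and $|y_\mu|\le1/\kappa$.

This proves Theorem 1 for $\varepsilon$ below a positive constant. For larger $\varepsilon$ the probability bound becomes trivial once $c$ is decreased. ∎

## V. Necessity of a condition on the overlaps

**Proposition.** *Consider the three-state Potts perceptron with equiprobable outputs.*

*(a) There are inputs of load $2$ that satisfy (3) with $\varepsilon=O(1/\log p)$ and whose storage probability tends to zero.*

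*(b) There are ensembles of inputs, almost surely in general position, with capacity arbitrarily close to $72/29\approx2.48$. There are others with capacity arbitrarily close to $72/31\approx2.32$.*

*Proof.* (a) Let $k=2^j$. Take the standard basis $e_a$ and the Walsh basis $f_b(a)=(-1)^{a\cdot b}/k$ of $\mathbb R^{k^2}$, indexed by $\mathbb F_2^{2j}$. For a subspace $H$ of dimension $j$,

$$\sum_{a\in H}e_a=\sum_{b\in H^\perp}f_b .$$

With probability $9^{-k}$, all patterns on the left receive output 1 and all those on the right receive output 2. Then (1) is impossible, because the interiors of the two regions are disjoint convex cones.

Place $10^k$ copies of these $2k^2$ patterns in mutually orthogonal subspaces. The load is $2$, and $\varepsilon=O(1/k)=O(1/\log p)$. The storage probability is at most $(1-9^{-k})^{10^k}$, which tends to zero.

(b) Take the inputs in pairs $a_j+tb_j$ and $\pm(a_j-tb_j)$. Here $a_j,b_j$ are independent standard Gaussian vectors, $t>0$, and the sign is the same for all pairs. Regard a pair as one pattern with the four fields $(y,y')=(Wa_j,Wb_j)$ and the region

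$$\{\,y+ty'\in\Omega_\xi,\ \ \pm(y-ty')\in\Omega_{\xi'}\}.$$

The law of $(a_j,b_j)$ is invariant under the symmetry group of the square, acting by exchanges and sign changes. We may therefore apply an independent uniform element of this group to each region. The resulting neuron is balanced, since the tensor product of the planar representations of the triangle and square groups is irreducible. By Appendix B, Theorem 2 applies at every load above $2$.

As $t\to0$ the regions converge to the following cones. The mean squared distances converge too, by dominated convergence.

| sign | $\xi=\xi'$ (probability $1/3$) | $\xi\ne\xi'$ (probability $2/3$) | $\mathbb E\operatorname{dist}^2$ |
|---|---|---|---|
| $+$ | $\Omega_\xi\times\mathbb R^2$ | ray $\times$ half-plane | $\frac13\cdot\frac56+\frac23\cdot2=\frac{29}{18}$ |
| $-$ | $\{0\}\times\Omega_\xi$ | (sector of angle $\pi/3$) $\times\ \mathbb R^2$ | $\frac13\cdot\frac{17}6+\frac23\cdot\frac76=\frac{31}{18}$ |

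Formula (2) with $d=4$ gives the two values, both of which exceed $2$. ∎

## VI. Concluding remarks

We have proved a counterpart of Cover's theorem for balanced multi-state neurons with pointed decision regions. For all inputs satisfying (3) with $\varepsilon=o(1/\log p)$, the error-free capacity is given by the distance formula (2). In this setting the geometrical interpretation suggested in [4, 5] is exact, and the capacity does not depend on how the inputs were produced. With equiprobable outputs and free coupling norms, the BEG, Potts and clock perceptrons with three states all have capacity $12/5$.

We have not treated unbalanced outputs, a prescribed positive stability, or separate spherical constraints. Some restriction on the outputs is unavoidable for an input-independent answer. Already for two states, the capacity for biased outputs depends on whether the inputs can supply a constant field [1].

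## Appendix A: Proof of Lemma 2

### 1. The iteration

We use a memory-free message passing iteration, as in [10, 17]. We add a noise term that compensates for $A$ not being a projection.

Let $v=(1-\rho)m$ and $\omega=(\zeta,g)$, where $\zeta$ is a further standard Gaussian vector in $\mathbb R^d$. By (7) we can define

$$Y(z,\omega)=F\Big(z/s_1+\sqrt{1-v/s_1^2}\,\zeta,\ g\Big),\qquad f(z,\omega)=\frac{Y(z,\omega)-z}{\rho}.$$

For $z\sim N(0,vI)$ independent of $\omega$, we have $\mathbb E\partial_zY=I$ and $\mathbb EYz^T=vI$. Hence

$$\mathbb Ef=0,\qquad\mathbb E\partial_zf=0,\qquad\mathbb Eff^T=\sigma^2I,\qquad\text{with }\rho(1-\rho)\sigma^2=v .$$

Since $(\partial_xF)^2\le\partial_xF$, condition (7) also gives

$$\frac{\rho(1-\rho)}{d}\,\mathbb E|\partial_zf|^2\le\frac{(1-\rho)(1-s_1)}{\rho s_1}<\vartheta \tag{A1}$$

for some fixed $\vartheta<1$.

Expand $f$ in Hermite polynomials of $(z/\sqrt v,\omega)$. Truncate at a large total degree, and rescale to restore the covariance $\sigma^2I$. The resulting polynomial $\tilde f$ is equivariant and arbitrarily close to $f$ in $L^2$. The left side of (A1) remains below $\vartheta$ for $\tilde f$. Its Hermite expansion has no constant term, and its first-order terms involve only $\omega$.

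Let $z,z'$ be jointly Gaussian with covariances $vI$ and cross-covariance $cI$. By symmetry,

$$\mathbb E\tilde f(z,\omega)\tilde f(z',\omega)^T=\Psi(c)I .$$

The polynomial $\Psi$ has nonnegative coefficients, with $\Psi(v)=\sigma^2$ and $\Psi'(v)=\mathbb E|\partial_z\tilde f|^2/d$. Define $c_0=0$ and $c_j=\rho(1-\rho)\Psi(c_{j-1})$. Convexity of $\Psi$ on $[0,v]$ gives

$$0\le v-c_j\le\vartheta^jv . \tag{A2}$$

Take independent copies $\omega_\mu=(\zeta_\mu,g_\mu)$ of $\omega$, and an independent $z^0\sim N(0,vI)$ on the $n$ sites. Independently of these, let $\phi^0,\dots,\phi^t$ be a centered Gaussian Markov chain with

$$\operatorname{Cov}(\phi^j,\phi^j)=\sigma^2I,\qquad\operatorname{Cov}(\phi^j,\phi^{j-1})=\Psi(c_{j-1})I .$$

Put $B=(A-A^2)^{1/2}$, so that

$$M^2+B^2=\rho(1-\rho)I+(1-2\rho)M . \tag{A3}$$

With $f$ acting site by site, define

$$z^{j+1}=Mf(z^j,\omega)+B\phi^j,\qquad u^0=A^{1/2}f(z^t,\omega)+(I-A)^{1/2}\phi^t .$$

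Then

$$A^{1/2}u^0=Y(z^t,\omega)+z^{t+1}-z^t . \tag{A4}$$

Our trial pair is $u=\mathbb E[u^0|g]-\mathbb Eu^0$ and $k=\mathbb E[Y(z^t,\omega)|g]$. Both maps are Lipschitz with constant $L_t=C^{t+1}$, where $C$ does not depend on $\tilde f$. The condition on $k_\mu$ holds because $\mathcal K_\xi$ is convex. It remains to control $z^{t+1}-z^t$.

### 2. Wick products

We use the following standard facts [18]. A tensor $T$ of order $r$ over the underlying Gaussian variables defines an element $I(T)$ of the $r$-th Wiener chaos. We call the indices of $T$ its legs.

* The product $I(T)I(T')$ is the sum, over all partial matchings between the legs of $T$ and $T'$, of $I$ applied to the contracted tensor.
* The Wick product is $I(T)\diamond I(T')=I(T\otimes T')$. Wick monomials in independent standard Gaussians are the Hermite polynomials.
* All $L^q$ norms are equivalent on polynomials of bounded degree.

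The idea that small contractions imply Gaussian behaviour is due to Nualart and Peccati [19]. Related expansions of iterative algorithms appear in [11, 20]. In this subsection constants may depend on $t$ and $\tilde f$, but not on $n$ or $\varepsilon$.

For a set $E$ of legs, let $T^Ex$ be the contraction of $T$ with a tensor $x$ along $E$. Call a family $(T_\mu)$ *bounded* if

$$\sum_\mu|T_\mu^Ex|^2\le C|x|^2\qquad\text{for every nonempty }E. \tag{A5}$$

In particular $|T_\mu|\le C$. Call the family *flat* if, in addition, $|T_\mu^Ex|\le C\varepsilon|x|$ for every nonempty proper $E$. Both bounds persist when $x$ has further, uncontracted legs.

A *flat field* is a bounded linear combination of terms $I(T_\mu)$, where each $(T_\mu)$ is a flat family of bounded positive order. Centered Gaussian fields that are linear in the underlying variables, with covariance of bounded norm, are flat.

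**Lemma 4.** *Let $H_\mu=X^1_\mu\diamond\dots\diamond X^r_\mu$ be a Wick product of flat fields.*

*(i) If $r\ge2$, and the $n\times n$ matrix $M'$ has norm at most $1$ and entries at most $\varepsilon$ in absolute value, then $M'H$ is a flat field.*

*(ii) For a flat field $X$, with an error measured in $L^2$,*

$$X_\mu H_\mu=X_\mu\diamond H_\mu+\sum_i\mathbb E[X_\mu X^i_\mu]\,H^{(i)}_\mu+O(\varepsilon),$$

*where $H^{(i)}$ omits the $i$-th factor.*

*(iii) Let $H'$ be another such product, and suppose both have at least two factors. The matrix $\mathbb E[H_\mu H'_\nu]$ differs from its Gaussian value*

$$\sum_\varsigma\prod_i\mathbb E\big[X^i_\mu X'^{\,\varsigma(i)}_\nu\big]$$

*by a matrix of squared Frobenius norm $O(\varepsilon^2n)$. Here $\varsigma$ runs over the bijections between the two sets of factors.*

*Proof.* By multilinearity, assume that each factor comes from a single family of tensors. A sitewise tensor product of bounded families is bounded: use (A5) for one factor with a leg in $E$, and the norm bound for the others.

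(i) Multiplication by $M'$ preserves (A5). Let $T_\nu$ be the tensor of $H_\nu$, and let $E$ be nonempty and proper. Since $r\ge2$, there are distinct factors $T'$ and $T''$ such that $T'$ has a nonempty set $E'$ of legs in $E$, and $T''$ has a nonempty set $E''$ of legs outside $E$. Then

$$|\langle y,T^E_\nu x\rangle|\le C\,|T_\nu'^{\,E'}x|\,|T_\nu''^{\,E''}y| .$$

Multiply by $|M'_{\mu\nu}|\le\varepsilon$ and sum over $\nu$. Cauchy-Schwarz and (A5) bound the sum by $C\varepsilon|x||y|$.

(ii) The empty matching gives the Wick product. In any other matching, $X$ is linked to some factor $X^i$. If these links exhaust the legs of both, the term belongs to the displayed sum. Otherwise, contracting along these links first gives a tensor of norm $O(\varepsilon)$, by flatness. The remaining contractions cost only bounded factors.

(iii) The covariance is a sum over complete matchings of the legs. Those that pair whole factors give the Gaussian value.

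In any other matching, some factor is linked to two factors on the opposite side. By symmetry, suppose it is a factor $a_\nu$ of $H'_\nu$. Split the factors of $H_\mu$ into two tensor products $T^1_\mu$ and $T^2_\mu$, both linked to $a_\nu$. Let $b_\nu$ be the product of the remaining factors of $H'_\nu$. It is linked to at least one of the two groups, say $T^2_\mu$.

The term is the inner product of two tensors: the contraction of $a_\nu$ with $T^1_\mu$, and the contraction of $b_\nu$ with $T^2_\mu$. The first has norm $O(\varepsilon)$, because $a$ is flat. The squared norms of the second have a bounded sum over $\nu$, by (A5). Summing over $\mu$ proves the claim. ∎

By induction on the degree, (ii) has the following consequence. Up to $O(\varepsilon)$, a polynomial in flat fields at one site has the same expansion in Wick monomials as it has for a Gaussian vector with the same covariance. Nonconstant Wick monomials are centered, so the joint moments of the fields are Gaussian up to $O(\varepsilon)$.

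### 3. The limit $\varepsilon\to0$

Consider any sequence of admissible matrices with $\varepsilon\to0$. We write $o(n)$ for $n$ times a quantity that tends to zero. Define

$$\tilde z^0=z^0,\qquad X^j=(\tilde z^j/\sqrt v,\omega),\qquad\tilde z^{j+1}=MH^j+B\phi^j ,$$

where $H^j$ is obtained from $\tilde f$ by replacing each Hermite polynomial with the corresponding Wick monomial in $X^j$.

Thus $H^j$ is a linear function of $\omega$ plus Wick products with at least two factors. By Lemma 4(i) and induction, all components of $X^j$ are flat. Moreover, $H^j$ is centered and orthogonal to $z^0$ and to all $\phi^i$.

For matrices, write $R\approx R'$ if the entries of $R-R'$ are bounded and their fourth powers sum to $o(n)$. We claim that

$$\operatorname{Cov}(X^j,X^j)\approx I\quad(j\ge0),\qquad\operatorname{Cov}(\tilde z^j,\tilde z^{j-1})\approx c_{j-1}I\quad(j\ge1). \tag{A6}$$

This is exact for $j=0$. Assume it up to $j$. By Cauchy-Schwarz, an entrywise product of two or more matrices $R_i\approx r_iI$ differs from $(\prod_ir_i)I$ by a matrix of squared Frobenius norm $o(n)$. Lemma 4(iii) therefore gives

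$$\operatorname{Cov}(H^j,H^j)=\sigma^2I+\mathcal E,\qquad\operatorname{Cov}(H^j,H^{j-1})=\Psi(c_{j-1})I+\mathcal E' ,$$

with $|\mathcal E|^2,|\mathcal E'|^2=o(n)$, the second relation for $j\ge1$. Since $M\approx0$, identity (A3) yields

$$\operatorname{Cov}(\tilde z^{j+1},\tilde z^{j+1})=vI+\sigma^2(1-2\rho)M+M\mathcal EM\approx vI .$$

In the same way, $\operatorname{Cov}(\tilde z^{j+1},\tilde z^j)\approx c_jI$ for $j\ge1$. For $j=0$ this covariance vanishes. Finally, $\operatorname{Cov}(\tilde z^{j+1},\omega)$ is $M$ times a bounded block-diagonal matrix, so it is $\approx0$. This proves (A6).

Hence the single-site covariances converge uniformly outside a set of $o(n)$ sites. At the remaining sites all moments are bounded. At the good sites, Lemma 4(ii) and the method of moments give three conclusions:

* $H^j_\mu-\tilde f(\tilde z^j_\mu,\omega_\mu)$ tends to zero in $L^2$;
* $\|(f-\tilde f)(\tilde z^j_\mu,\omega_\mu)\|_2$ tends to $\|f-\tilde f\|_2$;
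* $\tilde z^{t+1}_\mu-\tilde z^t_\mu$ converges to $N(0,2(v-c_t)I)$, in law and in moments.

Let $\|x\|_{\rm av}^2=n^{-1}\sum_\mu\mathbb E|x_\mu|^2$. The first two conclusions and $\|M\|\le1$ imply

$$\|z^{j+1}-\tilde z^{j+1}\|_{\rm av}\le\|f(z^j,\omega)-H^j\|_{\rm av}\le\operatorname{Lip}(f)\,\|z^j-\tilde z^j\|_{\rm av}+\|f-\tilde f\|_2+o(1).$$

For $j\le t$, all these quantities are thus at most $C_t\|f-\tilde f\|_2+o(1)$, with $C_t$ independent of $\tilde f$. The same bound holds for $\|\mathbb Eu^0\|_{\rm av}$, because $H^t$ is centered.

Now set

$$\beta_t=\big\|\big(\sqrt{2v\vartheta^t}\,|Z|-\kappa\big)_+\big\|_2\le C\exp(-c\,\vartheta^{-t}).$$

The third conclusion, together with (A2), (A4) and Jensen's inequality, gives

$$\frac1n\sum_\mu(D_\mu-\beta_t)_+\le3C_t\|f-\tilde f\|_2+o(1).$$

Choose $\tilde f$ so that the first term is below $\eta/2$. Since the sequence of matrices was arbitrary, Lemma 2 follows. ∎

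## Appendix B: Random inputs

**Lemma 5.** *Let $x^1,\dots,x^p\in\mathbb R^N$ have i.i.d. entries from a fixed sub-Gaussian law with variance $v>0$ and arbitrary mean. Let $p/N\to\alpha\in(2,\infty)$. With probability tending to one, the matrix $(x_j^\mu)$ has rank $N$, and the projection $P$ onto its column space satisfies*

$$\max_{\mu,\nu}|P_{\mu\nu}-(N/p)\delta_{\mu\nu}|=O(N^{-1/3}).$$

*Proof.* We use two results from [21].

* A matrix with $N$ columns, at least $(1+c)N$ rows, and i.i.d. centered sub-Gaussian entries of positive variance has smallest singular value at least $c'\sqrt N$, except with exponentially small probability.
* For a vector $x$ with independent centered sub-Gaussian entries, the Hanson-Wright inequality bounds $\mathbb P(|x^THx-\mathbb Ex^THx|>t)$ by $2\exp(-c\min\{t^2/|H|^2,\,t/\|H\|\})$.

For a pair $S$ of indices, put $\Sigma_S=\sum_{\lambda\notin S}x^\lambda x^{\lambda T}$, and let $\Sigma$ be the full sum. Each estimate below fails with probability smaller than any power of $1/N$, so it holds for all pairs simultaneously.

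Group the remaining patterns in twos and use $xx^T+x'x'^T\ge\frac12(x-x')(x-x')^T$. Since $\alpha>2$, the first result gives $\Sigma_S\ge cNI$.

Let $\bar x$ be the average of the remaining patterns. Then $\Sigma_S\ge(p-2)\bar x\bar x^T$ and $|\bar x-\mathbb Ex^1|\le\log N$. Hence $|\Sigma_S^{-1/2}\mathbb Ex^1|=O(N^{-1/2}\log N)$.

The Hanson-Wright inequality, applied conditionally on $\Sigma_S$, now shows that

$$H_S:=\big(x^{\mu T}\Sigma_S^{-1}x^\nu\big)_{\mu,\nu\in S}=v\operatorname{tr}(\Sigma_S^{-1})\,I+O(N^{-1/3}).$$

The matrix $\Sigma_S^{-1}-\Sigma^{-1}$ has rank at most two and norm $O(1/N)$, so the trace may be replaced by $\operatorname{tr}\Sigma^{-1}$. By the Woodbury identity, $P_{SS}=H_S(I+H_S)^{-1}$. Thus $P$ is entrywise within $O(N^{-1/3})$ of a multiple of the identity, and $\operatorname{tr}P=N$ identifies that multiple. ∎
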